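# Tight Incentive Bounds for Auction-Based Longest-Queue-First Scheduling in Cellular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling game of Manjrekar, Ramaswamy, Reddyvari and Shakkottai, in which apps with private queues move at random among $N$ cells and bid for service in second-price auctions. Its mean field equilibrium (MFE) serves the longest queue first (LQF), and the gain from deviating is known to vanish as $N$ grows. We find the exact order of this gain. We assume a common, uniformly convex holding cost of polynomial growth, bounded arrivals, bounded densities, a regeneration law with positive density and finite moments, and initial queues drawn independently from the mean field distribution. For every cell size and discount factor, no deviation based on an app's own history gains more than $O(1/N^2)$ in expectation. Conversely, for large $N$, every strategy profile that yields LQF and obeys a fixed polynomial cap on bids admits a deviation that gains $\Omega(1/N^2)$. No such profile is therefore a Nash equilibrium, and the MFE is optimal among them up to a constant factor.

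## I. Introduction

A base station that schedules uplink traffic would like to serve the device with the longest queue. Only the devices know their queue lengths, and each benefits from overstating its own. Manjrekar, Ramaswamy, Reddyvari and Shakkottai [1] proposed selling each unit of service in a second-price auction. They proved that the resulting game has a mean field equilibrium (MFE) in which bids increase with queue length, so that the auctions reproduce the *Longest-Queue-First (LQF)* policy. They also showed, without a rate, that an app's gain from deviating tends to zero as the number $N$ of cells grows.

How fast does this gain vanish? Could other bids, tuned to $N$ and to each app's history, make LQF an exact equilibrium of the finite system?

We answer both questions for a single cost function, under Assumptions 1–3 below and with the system started from the mean field distribution. The expected gain is $\Theta(N^{-2})$. Moreover, no profile that yields LQF with polynomially capped bids achieves a smaller order, even if it is asymmetric, randomized and history dependent. Both statements hold for every instance satisfying the assumptions.

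### Mean Field Games

Mean field games [2], [3] usually give $\epsilon$-Nash equilibria with $\epsilon=O(N^{-1/2})$. Yardim, Goldman and He [4] prove this rate for stationary discounted games with non-expansive population dynamics, and show that it can fail otherwise. Corecco *et al.* [5] obtain it for finite-horizon batched auctions. The rate $O(1/N)$ is known under smoothness assumptions [6], and for linear quadratic games even when the deviator sees all states [7]. For repeated auctions with random matching, the guarantees of [1] and [8] are qualitative. We know of no earlier rate or lower bound for the game of [1].

That a small error in a decision causes a quadratically small loss is classical [9], and Tembine [10, Remark 3] notes such a squaring of errors in a mean field auction. It is also known that unconditional expectations in smooth mean field models are accurate to order $1/N$ [11]. Our upper bound needs this accuracy *conditionally on an agent's history*, over an infinite horizon. The interaction graphs of Graham and Méléard [12], used in [1], give an error of order $M^{2t}/N$ at time $t$, where $M$ is the cell size. This suffices only under heavy discounting. We reduce the growth in $t$ to a subexponential factor.

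Information carried from one auction to the next is known to obstruct equilibrium or efficiency in other sequential auctions [13], [14]. Our lower bound measures such an obstruction in a large anonymous market. It uses the familiar device of adding two incentive constraints to cancel unknown payments [15].

### Overview of Paper

Section II gives the model, and Section III gives two properties of bid functions. Section IV states the main results. We prove the upper bound in Section V and the lower bound in Section VI.

*Discussion:* A winner learns the queue length of its strongest rival from the price. It meets that rival again with probability of order $1/N$. Two apps with equal queues that paid different prices therefore value service differently, by order $1/N$. LQF forces them to bid the same amount. One of them then makes the wrong purchase decision with probability of order $1/N$, and loses order $1/N$ when it does.

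## II. System Model

*Auction System:* There are $N$ cells and $n=NM$ agents, with $M\ge2$ fixed. In each round $t=0,1,\dots$, the agents are partitioned into cells of size $M$, uniformly and independently of everything else. Each cell sells one unit of service in a second-price auction. Bids are nonnegative, and ties are broken uniformly.

*Queueing System:* A queue of length $q$ becomes $(q-1)^+$ if it wins, and is otherwise unchanged. Then, independently across agents, it receives an arrival $A\sim\Phi$ with probability $\beta\in(0,1)$. With probability $1-\beta$ the app instead terminates, and the queue regenerates with law $\Psi$. The holding cost per round is $C(q)$.

**Assumption 1.** $\Phi$ has a density $\phi\le c_0$ that vanishes outside $[0,\bar A]$.

**Assumption 2.** $\Psi$ has finite moments of all orders and a density $\psi\le c_0$ that is positive almost everywhere on $\mathbb R^+$.

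**Assumption 3.** $C:\mathbb R^+\to\mathbb R^+$ is continuous, increasing, strictly convex and $O(q^m)$. Its right derivative satisfies $\inf_q[C'(q+1)-C'(q)]>0$.

These are the conditions used in [1], with two changes. Full support of $\Psi$ is strengthened to a positive density, and the last condition makes convexity uniform. The cost $C(q)=q^2$ qualifies.

We write $K$ for constants that do not depend on $N$, on time or on strategies, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a function $h$, let
$$\Delta h(q)=\mathbb E\big[h(q+A)-h((q-1)^++A)\big].$$

### A. Mean field equilibrium

Suppose the queues in a cell are independent with density $\tilde f$ and c.d.f. $\tilde F$, and the longest is served. The law $S\tilde f$ of one of them after service has c.d.f.
$$\tilde F(x)-\frac{\tilde F(x)^M}{M}+\frac{\tilde F(x+1)^M}{M},\qquad x\ge0. \tag{1}$$
Let $\mathcal T\tilde F$ be the c.d.f. of $\beta\,\Phi*S\tilde f+(1-\beta)\Psi$.

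We fix an MFE $(\theta,\Pi)$, which exists by [1, Sections III–V]. It has the following properties.

1. The law $\Pi$ has a c.d.f. $F=\mathcal TF$ and density $f=\beta\,\phi*Sf+(1-\beta)\psi\le c_0$.
2. The bid function $\theta$ is continuous and strictly increasing, and $\theta=\beta\Delta V$. Here $V$ is the optimal discounted cost against independent highest opposing bids $\theta(Y)$, where $Y$ has c.d.f. $G=F^{M-1}$ and density $g$.

The Bellman equation is
$$V(q)=C(q)+\beta\,\mathbb EV((q-1)^++A)+\mathbb E\min\{\theta(q),\theta(Y)\}. \tag{2}$$

### B. Agent's decision problem

In the finite system, the initial queues are independent with law $\Pi$. An agent knows the time and its own past and present queue lengths, bids, wins and payments. It may randomize. As in [1], it does not see the identities of its opponents.

The cost $J_i(\sigma)$ under a profile $\sigma$ is the expected total holding cost and payment of the app that agent $i$ runs at time $0$. Equivalently, that app never terminates and its costs are discounted by $\beta$. We use this second description.

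**Definition 1.** The *exploitability* of $\sigma$ is
$$\epsilon_N(\sigma)=\max_i\,\sup_{\sigma_i'}\big[J_i(\sigma)-J_i(\sigma_i',\sigma_{-i})\big].$$
We call $\sigma$ an *LQF profile* if, almost surely, the longest queue wins in every cell and round. We call it *$K_0$-capped* if an agent with queue $q$ never bids more than $K_0(1+q)^m$.

The exponent $m$ may be increased freely. For a suitable $K_0$, the cap holds whenever no agent bids more than $\sum_{k\ge1}\beta^kC(q+k\bar A)$, its worst-case cost of never being served again.

### C. Invariant distribution

A queue that is never served and always receives $\bar A$ has the invariant tail
$$\tau(x)=\sum_{k\ge0}(1-\beta)\beta^k\,\Psi((x-k\bar A,\infty)).$$
By comparison, $\tau$ bounds the tail of $\Pi$ and of every regenerating queue at every time. It decays faster than any power of $x$.

The derivative of $\mathcal T$ at $F$ is the positive operator
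$$(Lh)(x)=\beta\int_0^\infty\phi(x-z)\big[(1-G(z))h(z)+G(z+1)h(z+1)\big]dz. \tag{3}$$
It satisfies
$$\int|Lh|\le\beta\int|h|,\qquad \sup|Lh|\le\beta c_0\int|h|,\qquad L^k1\le\beta^k(1+kc_0). \tag{4}$$
The first two bounds are immediate. For the third, note that $L1\le\beta(1+\phi*h_0)$, where $h_0(z)=G(z+1)-G(z)$ has integral at most $1$. The first two bounds give $L^{k-1}(\phi*h_0)\le\beta^{k-1}c_0$, and induction on $k$ finishes the proof.

## III. Properties of Bid Functions

We first extend the monotonicity argument of [1] to prices that vary with time. Consider an agent that sees independent prices $p_0,p_1,\ldots\ge0$ in turn, and decides each time whether to buy service. Let $V_t(q)$ be its optimal cost from round $t$, and put $v_t=\beta\Delta V_{t+1}$. It is optimal to buy exactly when $p_t<v_t(q)$.

**Lemma 1.** There are $K,\kappa>0$, independent of the price laws, such that $V_t$ and $v_t$ are continuous and at most $K(1+q)^m$, and
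$$v_t(q)-v_t(q')\ge\kappa(q-q')\qquad(q>q').$$
In particular, this holds for $V$ and $\theta$.

*Proof.* Never buying gives the growth bound. If the same purchases are made from $q$ and from $q'<q$, the queues stay ordered and within $q-q'$ of each other. Hence $V_t$ is locally Lipschitz and $V_t-C$ is nondecreasing.

Use backward induction over a finite horizon, and suppose $v_t$ is nondecreasing. The Bellman equation gives
$$(V_t-C)(q)-(V_t-C)((q-1)^+)=\mathbb E\big(v_t((q-1)^+)-p_t\big)^++\mathbb E\min\{v_t(q),p_t\},$$
which is nondecreasing. Thus $\Delta(V_t-C)$ is nondecreasing on $[1,\infty)$. It is also nondecreasing on $[0,1]$, because $V_t-C$ is. So $v_{t-1}-\beta\Delta C$ is nondecreasing. By Assumption 3, the slope of $\beta\Delta C$ is at least some $\kappa>0$. Now let the horizon tend to infinity. ∎

Next, LQF leaves agents no freedom to use their histories.

**Lemma 2.** Let $N\ge M$ and let $\sigma$ be a $K_0$-capped LQF profile. There are strictly increasing functions $\theta_t(q)\le K_0(1+q)^m$ such that, almost surely, every agent with queue $q$ in round $t$ bids $\theta_t(q)$.

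This remains true for agents $2,\dots,n$ if agent 1 instead bids $\theta_t(x_t)$, provided each $x_t$ has a density given the other agents' randomness and the history up to the previous auction.

The proof is in Appendix A. We call $x_t$ the *report* of agent 1. It is *truthful* if it equals the agent's queue length.

## IV. Approximation Results

Assumptions 1–3 and the initial condition of Section II-B are in force throughout. Let $\sigma^\theta$ be the profile in which every agent uses $\theta$.

**Theorem 3 (Upper bound).** There is a $K$ such that $\epsilon_N(\sigma^\theta)\le K/N^2$ for all $N$. This holds even if the deviator sees all bids in its own cell after each auction.

**Theorem 4 (Lower bound).** For every $K_0$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$, every $K_0$-capped LQF profile $\sigma$ has $\epsilon_N(\sigma)\ge c/N^2$.

By Lemma 1, $\sigma^\theta$ is itself a capped LQF profile. This gives the following.

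**Corollary 5.** $\epsilon_N(\sigma^\theta)=\Theta(N^{-2})$. For each $K_0$ and all large $N$, no $K_0$-capped Nash equilibrium, and hence no $K_0$-capped perfect Bayesian equilibrium, yields LQF.

## V. Upper Bound: Proof

Let agent 1 be the deviator. Write $Q_t$ for its queue, $Y_t$ for the longest queue among its cellmates, and $w_t\in\{0,1\}$ for the indicator that it wins. The other queues depend on agent 1 only through $(w_t)$: its longest cellmate is served exactly when $w_t=0$.

Let $\omega$ consist of $Q_0$ and all the arrivals and private coins of agent 1. We use three $\sigma$-fields.

- $\mathcal H_t$ is generated by $\omega$ and the queue lengths of agent 1's cellmates, listed in random order, in rounds before $t$.
- $\mathcal G_t\supset\mathcal H_t$ is generated by $\omega$ and the whole system history through the service in round $t-1$. It excludes the other agents' subsequent arrivals and regenerations. We set $\mathcal G_0=\sigma(\omega)$.
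- $\mathcal G_t^+$ adds to $\mathcal G_t$ the identities and queue lengths of the round-$t$ cellmates.

A *control* is any sequence $(w_t)$ with $w_t$ measurable with respect to $\mathcal H_{t+1}$. All estimates in Steps 1–3 are uniform over controls. Since $\omega$ is independent of the remaining randomness, the conditional law of the other queues given $\mathcal H_t$ depends only on the observed queue lengths and on $w_0,\dots,w_{t-1}$.

Given $\mathcal G_t$, the other $n-1$ queues at time $t$ are independent, with densities at most $c_0$. Let $f_t$ be the average of these densities and $F_t$ its c.d.f., so that $f_0=f$. Define
$$\delta_t=\sup_x|F_t(x)-F(x)|,\qquad b_t(x)=\mathbb P(Y_t\le x\mid\mathcal H_t)-G(x).$$
The main task is to bound the forecast error $b_t$.

### Step 1: Propagation of chaos given the history

We *trace back* a set of agents from round $t$ as follows. Mark them. For $s=t,\dots,0$, reveal the round-$s$ cells of the marked agents and mark their members. Each new member is drawn uniformly from the agents not yet seated in round $s$. A draw of an already marked agent is a *collision*.

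**Lemma 6.** The law of $(\omega,Y_0,\dots,Y_t)$ is within $KM^{2t}/N$, in total variation, of the law under which the $Y_s$ are i.i.d. with law $G$ and independent of $\omega$. Also, almost surely,
$$|b_t(x)|+\big|\mathbb E[F_t(x)\mid\mathcal H_{t+1}]-F(x)\big|\le KM^{2t}/N. \tag{5}$$

*Proof.* We may assume $n\ge4M^{t+1}$, since otherwise the bounds are trivial. Trace back agent 1 from round $t$. At most $M^{t+1}$ agents are marked, so a collision has probability at most $KM^{2t}/N$. Without one, the cellmates of agent 1 are roots of disjoint trees that do not contain agent 1. Since $\mathcal TF=F$, their queues are independent with law $\Pi$. This proves the first claim.

Now condition on $\omega$, the revealed cells and the randomness of the marked agents. These determine $\mathcal H_{t+1}$. Draw $M-1$ distinct agents uniformly from $\{2,\dots,n\}$ and trace them back from round $t-1$. Count a draw of an agent marked in either exploration as a collision. Its conditional probability is again at most $KM^{2t}/N$. Without one, the time-$t$ queues of the drawn agents are conditionally independent with law $\Pi$.

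Given $\mathcal H_t$, these queues have the same law as those of the round-$t$ cellmates, which bounds $b_t$. Given $\mathcal G_t^+$, the first of them has c.d.f. $F_t+O(1/N)$, which bounds the second term. ∎

### Step 2: Fluctuations of the population

**Lemma 7.** For all $t$ and $y$,
$$\|\delta_t\|_4\le KN^{-1/2},\qquad\big\|\sqrt{f_t(y)}-\sqrt{f(y)}\big\|_4\le KN^{-1/2}.$$

*Proof.* Let $\zeta_t$ be the empirical law of the other queues after service in round $t$. Then $f_{t+1}=\beta\,\phi*\zeta_t+(1-\beta)\psi$. We claim that, for Borel $h:\mathbb R^+\to[0,1]$,
$$\big|\mathbb E[\zeta_t(h)\mid\mathcal G_t^+]-Sf_t(h)\big|\le\frac KN,\qquad
\mathbb E\Big[\big|\sqrt{\zeta_t(h)}-\sqrt{Sf_t(h)}\big|^8\,\Big|\,\mathcal G_t^+\Big]\le\frac K{N^4}. \tag{6}$$
Agent 1's cell contributes $O(1/N)$ to $\zeta_t(h)$. Comparing sampling with and without replacement shows that the queues in any other cell are within $K/N$, in total variation, of $M$ independent draws from $f_t$. This gives the first bound. The second then follows from Lemma 12 in Appendix B, applied to the other $N-1$ cells.

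*The c.d.f.* Let $W$ denote the $L^1$ distance between c.d.f.s. The maps $a\mapsto a-a^M/M$ and $a\mapsto a^M/M$ are increasing on $[0,1]$ and sum to $a$. By (1), $S$ therefore does not increase $W$. Hence
$$W(\zeta_t,Sf)\le W(\zeta_t,Sf_t)+\beta\,W(\zeta_{t-1},Sf),$$
where the last term is absent for $t=0$. For $h=\mathbf 1_{(x,\infty)}$, (6) and the tail bound give
$$\|\zeta_t(h)-Sf_t(h)\|_4\le\min\big\{K\tau(x)^{1/4}N^{-1/2}+K/N,\ 2\tau(x)^{1/4}\big\}.$$
Integrate the first bound over $x\le\sqrt N$ and the second over $x>\sqrt N$. This yields $\|W(\zeta_t,Sf_t)\|_4\le KN^{-1/2}$, and so $\|W(\zeta_t,Sf)\|_4\le KN^{-1/2}$. Finally, $\delta_{t+1}\le c_0W(\zeta_t,Sf)$.

*The density.* For a win probability $p(\cdot)$, define
$$(P_ph)(y)=\int_0^\infty\big[(1-p(x))\phi(y-x)+p(x)\phi(y-(x-1)^+)\big]h(x)\,dx.$$
Put $P=P_G$ and $G_t=F_t^{M-1}$. Fix $y$, and let
$$a=(\phi*\zeta_t)(y),\qquad a'=P_{G_t}f_t(y),\qquad a''=Pf_t(y).$$
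By (6) with $h=\phi(y-\cdot)/c_0$, we have $\|\sqrt a-\sqrt{a'}\|_4\le KN^{-1/2}$.

Next, $|G_t-G|\le K(\delta_tF_t^{M-2}+\delta_t^2)$. For $\gamma>0$, the set where $\min\{F_t,1-F_t\}<\gamma$ has $f_t$-mass at most $2\gamma$. Off this set, $F_t^{M-2}\le\min\{G_t,1-G_t\}/\gamma$. Thus
$$|a'-a''|\le K\delta_t(\gamma+a'/\gamma)+K\delta_t^2.$$
Optimizing over $\gamma$ gives $|a'-a''|\le K(\delta_t\sqrt{a'}+\delta_t^2)$. Considering the cases $\sqrt{a'}\ge\delta_t$ and $\sqrt{a'}<\delta_t$ separately, we get $|\sqrt{a'}-\sqrt{a''}|\le K\delta_t$.

Let $d_t=(\sqrt{f_t}-\sqrt f)^2$. Minkowski's inequality gives $|\sqrt{a''}-\sqrt{Pf(y)}|\le\sqrt{Pd_t(y)}$. Now $f_{t+1}(y)$ and $f(y)$ are obtained from $\beta a$ and $\beta Pf(y)$ by adding the same nonnegative number, which cannot increase the distance between square roots. So, for a fixed $\beta'\in(\beta,1)$,
$$\|d_{t+1}(y)\|_2\le\beta'P\big(\|d_t(\cdot)\|_2\big)(y)+K/N.$$
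For $k\ge1$, the kernel of $P^k$ is at most $c_0$ and vanishes unless $y-k\bar A\le x\le y+k$. Hence $P^k1\le c_0k(1+\bar A)$. Iterating from $d_0=0$ gives $\|d_t(y)\|_2\le K/N$. ∎

### Step 3: Accuracy of the mean field forecast

**Lemma 8.** For every $\eta>0$ there are $p>2$ and $K$ such that $\|b_t(x)\|_p\le Ke^{\eta t}/N$ for all $t$ and $x$.

*Proof.* We first bound what agent 1 learns in one round, namely
$$I_t(x)=\mathbb E[F_t(x)\mid\mathcal H_{t+1}]-\mathbb E[F_t(x)\mid\mathcal H_t].$$
Reveal the $M-1$ cellmates one at a time. Let $\mathcal H$ be $\mathcal H_t$ together with the queue lengths revealed so far. Let $\mathcal G$ be $\mathcal G_t$ together with those lengths and identities.

Given $\mathcal G$, the next queue length $X$ has a density $\nu$ with $|\nu-f_t|\le K/N$. Put $\bar\nu=\mathbb E[\nu\mid\mathcal H]$. Lemma 7 and the convexity of $a\mapsto(\sqrt a-\sqrt{f(y)})^2$ give
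$$\|\sqrt{\nu(y)}-\sqrt{\bar\nu(y)}\|_4\le KN^{-1/2}.$$

Let $D=F_t(x)-\mathbb E[F_t(x)\mid\mathcal H]$, so that $\|D\|_4\le KN^{-1/2}$. By Bayes' rule, revealing $X=y$ changes the conditional mean of $F_t(x)$ by
$$\iota(y)=\mathbb E[D\nu(y)\mid\mathcal H]/\bar\nu(y).$$
As $\mathbb E[D\mid\mathcal H]=0$, we may replace $\nu$ in the numerator by $(\sqrt\nu-\sqrt{\bar\nu})(\sqrt\nu+\sqrt{\bar\nu})$. The Cauchy–Schwarz inequality then gives
$$\iota(y)^2\,\bar\nu(y)\le4\,\mathbb E\big[D^2(\sqrt{\nu(y)}-\sqrt{\bar\nu(y)})^2\mid\mathcal H\big].$$
The right side has mean at most $K/N^2$. We use this for $y\le\ell$ and use (5) for $y>\ell$, obtaining
$$\mathbb E\,\iota(X)^2\le K\big(\ell+M^{4t}\tau(\ell)\big)/N^2.$$
Take $\ell=e^{\eta t}$. Since $\tau$ decays faster than any power, $M^{4t}\tau(\ell)$ is bounded. Summing over the $M-1$ revelations gives $\|I_t(x)\|_2\le Ke^{\eta t/2}/N$.

Now let $\mu_t=\mathbb E[F_t\mid\mathcal H_t]-F$. By (6) and Taylor's theorem,
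$$\mathbb E[F_{t+1}\mid\mathcal G_t^+]=\mathcal TF_t+O(1/N)=F+L(F_t-F)+O(\delta_t^2+1/N).$$
Conditioning on $\mathcal H_{t+1}$ shows that $\mu_{t+1}=L(\mu_t+I_t)$, up to an error whose $L^2$ norm is at most $K/N$ at each $x$. Since $\mu_0=0$ and $L$ is positive, (4) gives $\|\mu_t(x)\|_2\le Ke^{\eta t/2}/N$.

Finally,
$$\mathbb P(Y_t\le x\mid\mathcal G_t)=G(x)+(M-1)F(x)^{M-2}(F_t-F)(x)+O(\delta_t^2+1/N).$$
So $\|b_t(x)\|_2\le Ke^{\eta t/2}/N$. Interpolating with (5) gives
$$\|b_t(x)\|_p\le Ke^{\eta t/2}M^{2t(1-2/p)}/N,$$
and we take $p$ close to $2$. ∎

### Step 4: Proof of Theorem 3

Fix $\eta$ with $\beta e^{4\eta}<1$, and fix a deviation. Let $O_t$ consist of the cellmates' queue lengths through round $t$ and of $w_0,\dots,w_{t-1}$.

Suppose that, given $O_t$, we set $w_t=w$ and $Q_{t+1}=q$, and agent 1 uses $\theta$ thereafter. Write its expected cost from round $t+1$ as $V(q)+R_t(w,q)$. Since $\theta(0)=0$, we have $\min\{\theta(q),\theta(y)\}=\int_0^q\mathbf 1\{y>x\}\,d\theta(x)$. Telescoping (2) therefore gives
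$$R_t(w,q)=-\sum_{s>t}\beta^{s-t-1}\,\mathbb E\Big[\int_0^{Q_s}b_s(x)\,d\theta(x)\,\Big|\,O_t\Big].$$

Let $\xi$ be any function of $(Q_t,Y_t)$ with $0\le\xi\le Q_t+Y_t+1+\bar A$. Following the deviation before round $t$, and then the continuation above from $q=\xi$, defines a control. Under it, $Q_s\le Q_0+Y_t+1+s\bar A$. The Minkowski and Hölder inequalities and Lemma 8 give
$$\Big\|\int_0^{Q_s}b_s\,d\theta\Big\|_2\le\int_0^\infty\mathbb P(Q_s>x)^{\frac12-\frac1p}\|b_s(x)\|_p\,d\theta(x)\le\frac{K(1+s)^me^{\eta s}}N.$$
By Jensen's inequality,
$$\|R_t(w,\xi)\|_2\le Ke^{2\eta t}/N. \tag{7}$$

Let $J^{(t)}$ be the cost of following the deviation before round $t$ and $\theta$ from then on. Expected costs per round grow at most polynomially, so $J^{(t)}$ converges to the cost of the deviation. Put
$$e_t=\beta\int\big[R_t(0,Q_t+a)-R_t(1,(Q_t-1)^++a)\big]\phi(a)\,da.$$
Winning rather than losing round $t$ saves $\theta(Q_t)-\theta(Y_t)+e_t$. By Lemma 1,
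$$J^{(t)}-J^{(t+1)}=\beta^t\,\mathbb E\big[(w_t-\mathbf 1\{Y_t<Q_t\})(\theta(Q_t)-\theta(Y_t)+e_t)\big]\le\beta^t\,\mathbb E\big(|e_t|-\kappa|Q_t-Y_t|\big)^+.$$

When $|Q_t-Y_t|>1$, the last integrand is at most $e_t^2/\kappa$. Otherwise,
$$|e_t|\le\bar e_t:=c_0\sum_{w\in\{0,1\}}\int_{-2}^{1+\bar A}\big|R_t(w,(Y_t+a)^+)\big|\,da.$$
The variable $\bar e_t$ is a function of $O_t$. Given $O_t$, the queue $Q_t$ has density at most $c_0$. For $t\ge1$ this is due to its latest arrival, and for $t=0$ it holds because $Q_0\sim\Pi$. Integrating over $Q_t$ and using (7),
$$J^{(t)}-J^{(t+1)}\le\beta^t\,\frac{\mathbb Ee_t^2+c_0\,\mathbb E\bar e_t^2}{\kappa}\le\frac{K(\beta e^{4\eta})^t}{N^2}.$$
Summing over $t$ proves the theorem. ∎

## VI. Lower Bound: Proof

Suppose Theorem 4 fails. Then, along a sequence $N\to\infty$, there are $K_0$-capped LQF profiles with $N^2\epsilon_N\to0$. Let $\theta_t^N$ be their bid functions from Lemma 2. Constants may now depend on $K_0$.

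Every deviation below satisfies the density condition of Lemma 2. Agent 1 thus wins exactly when its report exceeds $Y_t$, and it then pays $\theta_t^N(Y_t)$. The other queues evolve as in Section V, so Lemmas 6–8 apply.

### Step 1: The limiting bid functions

In the *reference system*, the $Y_t$ are i.i.d. with law $G$. Let $U_t^N(q)$ be the cost of truthful reporting from round $t$ in that system, at prices $\theta_s^N(Y_s)$. Put $u_t^N=\beta\Delta U_{t+1}^N$.

**Lemma 9.** The functions $u_t^N$ satisfy $|u_t^N(q)|\le K(1+q)^m$ and are locally Lipschitz, uniformly in $N$. Along a subsequence, for every $t$, we have $\theta_t^N\to\theta_t$ pointwise and $u_t^N\to u_t$ locally uniformly. On $((t+1)\bar A+1,\infty)$, the limits $\theta_t$ and $u_t$ are equal and continuous, and they increase at rate at least $\kappa$.

*Proof.* The cap gives $U_t^N(q)\le K(1+q)^m$. Also,
$$U_t^N(q)=C(q)+\int_0^q\theta_t^N\,dG+\beta(1-G(q))\,\mathbb EU_{t+1}^N(q+A)+\beta G(q)\,\mathbb EU_{t+1}^N((q-1)^++A). \tag{8}$$
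Since $g$ is bounded, the Lipschitz constant of $U_t^N$ on $[0,q]$ is at most $K(1+q)^m$ plus $\beta$ times that of $U_{t+1}^N$ on $[0,q+\bar A]$. Induction over finite horizons proves the Lipschitz claim. Helly's selection theorem and dominated convergence give limits $\theta_t$, $U_t$ and $u_t$.

Let $V_t$ and $v_t$ be as in Lemma 1, for the prices $\theta_t(Y_t)$ in the reference system. Since $\theta_t$ is nondecreasing, an optimal policy buys when $Y_t$ is below a threshold $x_t(Q_t)\in[0,\infty]$. Its cost is approached by reporting these thresholds, truncated and perturbed by small independent uniform noise, for finitely many rounds and truthfully afterwards.

By Lemma 6 and the cap, the cost of each such reporting strategy in the finite system converges to its reference cost. The same is true of truthful reporting. Since $\epsilon_N\to0$, it follows that $\mathbb EU_0(Q_0)=\mathbb EV_0(Q_0)$.

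Along the truthful reference chain, the difference of these two costs equals
$$\sum_t\beta^t\,\mathbb E\Big[(\theta_t(Y_t)-v_t(Q_t))^+\mathbf 1\{Y_t<Q_t\}+(v_t(Q_t)-\theta_t(Y_t))^+\mathbf 1\{Y_t>Q_t\}\Big].$$
Every term is therefore zero. The variables $Y_t$ and $Q_t$ are independent, and both have almost everywhere positive densities on $(t\bar A,\infty)$. For $Q_t$, this follows by considering the event that the agent loses every earlier round.

If $\theta_t(x)>v_t(x)$ at some $x>t\bar A$, then pairs $x<Y_t<Q_t$ close to $x$ make the $t$-th term positive. The opposite inequality is excluded in the same way. Hence $\theta_t=v_t$ on $(t\bar A,\infty)$.

The tails of the sum also vanish, and $U_t\ge V_t$. So $U_t=V_t$ almost everywhere on $(t\bar A,\infty)$. Thus $u_t=v_t$ on the stated interval, and Lemma 1 completes the proof. ∎

### Step 2: The effect of the first price

Consider the control with $w_0=1$ and $w_1=w$ that is truthful from round 2 on, starting at $Q_2=x$. Let $\nu_y$ be the density of $Y_1$ given $Y_0=y$. Define
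$$r_s^N(q,z)=(\theta_s^N(z)-u_s^N(q))\,\mathbf 1\{z<q\},$$
$$\mathcal E_s(y,z,w,x)=\nu_y(z)\,\mathbb E\Big[r_s^N(Q_s,Y_s)-\int r_s^N(Q_s,\cdot)\,dG\ \Big|\ Y_0=y,\ Y_1=z\Big].$$
Telescoping (8) shows that the conditional expected cost from round 2 is
$$U_2^N(x)+\sum_{s\ge2}\beta^{s-2}\,\mathcal E_s(y,z,w,x)/\nu_y(z). \tag{9}$$

Given $Y_0=y$, one round-0 cellmate has queue $y$, and the others have law $\Pi$ conditioned to lie below $y$. The sum of their c.d.f.s is
$$\chi_y(z)=\mathbf 1\{z\ge y\}+(M-2)\,F(\min\{z,y\})/F(y).$$
Define
$$B_{s,y}=(M-1)F^{M-2}\,L^{s-1}\big[\beta\,\phi*\chi_y+(M-1)((1-\beta)\Psi-F)\big],$$
where $\Psi$ stands for its c.d.f. Finally, let
$$\Gamma_s^N(y,x)=\mathbb E\int r_s^N(Q_s,\cdot)\,dB_{s,y},$$
where $Q_s$ is the truthful *reference* chain started at $Q_2=x$.

**Lemma 10.** Let $x$ range over a bounded set. Constants may depend on this set.

1. $|\nu_y(z)-\nu_{y'}(z)|\le K/N$.
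2. For each fixed $s\ge2$, uniformly in the arguments,
$$\mathcal E_s(y,z,w,x)=\frac{g(z)}n\,\Gamma_s^N(y,x)+\mathcal E_s^0(z,w,x)+O(N^{-2}),$$
where $\Gamma_s^N=O(1)$, and $\mathcal E_s^0=O(1/N)$ does not depend on $y$.
3. For each $\eta>0$ and all $s\ge3$,
$$\iint|\mathcal E_s(y,z,w,x)|\,dz\,dG(y)\le K(1+s)^{m+1}e^{\eta s}/N.$$

*Proof.* Let $\mathcal J$ be the set of round-0 cellmates. Given the partitions and the initial queues, $Y_1$ has density at most $Mc_0$. Its law depends on $y$ only if the round-1 cell meets $\mathcal J$, which has probability $O(1/N)$. This proves Statement 1.

For Statement 2, reveal $\mathcal J$ and then trace back agent 1 from round $s$. Count draws from $\mathcal J$ in rounds $s,\dots,1$ as collisions too. The number of draws and $r_s^N(Q_s,\cdot)$ are bounded for fixed $s$. So any class of partitions contributes to $\mathcal E_s$ at most a constant times its probability.

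Partitions with no draw from $\mathcal J$ contribute an amount $\mathcal E_s^0$ that does not depend on $y$. Among these, partitions without a collision contribute zero, since $Y_s$ then has law $G$ independently of $(Y_1,Q_s)$. Hence $\mathcal E_s^0=O(1/N)$. Partitions with two or more collisions have probability $O(N^{-2})$.

In the remaining case, the only collision is a draw of some $j\in\mathcal J$. The cellmates in rounds $1,\dots,s$ are then roots of disjoint trees going back to time 1. The time-1 queues at the leaves are independent with law $\Pi$, except that $j$ has its own law. If $j$ is not in a tree of a round-$s$ cellmate, the contribution is again zero.

Otherwise, $Y_1,\dots,Y_{s-1}$ are i.i.d. with law $G$, and $Y_s$ is independent of them with some c.d.f. $\tilde G$. The conditional contribution is
$$g(z)\,\mathbb E\int r_s^N(Q_s,\cdot)\,d(\tilde G-G).$$
Each choice of $j$ and of one of the $(M-1)M^{s-1}$ leaves has probability $1/n+O(N^{-2})$.

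It remains to sum $\tilde G-G$ over these choices. The law of $Y_s$ is multilinear in the laws at the leaves. If all leaves have c.d.f. $\tilde F$, then $Y_s$ has c.d.f. $(\mathcal T^{s-1}\tilde F)^{M-1}$. The sum over single-leaf replacements is therefore the derivative of this map at $F$. For an agent $j$ whose time-1 queue has c.d.f. $F^{(j)}$, it equals
$$(M-1)F^{M-2}L^{s-1}(F^{(j)}-F).$$
No member of $\mathcal J$ is served in round 0, so summing over $j$ gives $B_{s,y}$. In particular, $B_{s,y}$ is continuous, with variation bounded uniformly in $y$. This proves Statement 2.

For Statement 3, the left side is at most $\mathbb E|\int r_s^N(Q_s,\cdot)\,db_s|$. Integration by parts bounds this by
$$K(1+s)^m\,\mathbb E|b_s(Q_s)|+\int_0^{x+s\bar A}\mathbb E|b_s|\,d\theta_s^N.$$
The latest arrival in $Q_s$ is independent of the earlier queue and of the function $b_s$. Hence $\mathbb E|b_s(Q_s)|\le c_0\int_0^{x+s\bar A}\mathbb E|b_s(z)|\,dz$. Now apply Lemma 8. ∎

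### Step 3: A higher price raises the value of service

By bounded convergence, $\Gamma_s^N$ tends pointwise to the function $\Gamma_s$ defined with $\theta_s$ and $u_s$. Put
$$\Lambda(y,y',q)=\sum_{s\ge2}\beta^{s-1}\,\Delta\big[\Gamma_s(y',\cdot)-\Gamma_s(y,\cdot)\big](q).$$
We show that $\Lambda$ is positive for suitable long queues. Fix $a$ in the support of $\Phi$, and let $p_a=\mathbb P(|A-a|<1/24)>0$. For large $\ell$, define
$$I_-=(\ell-1,\ell-\tfrac34),\qquad I_+=(\ell-\tfrac14,\ell),\qquad I=(\ell+a-\tfrac98,\ \ell+a-\tfrac78).$$

**Lemma 11.** For all large $\ell$, the series $\Lambda$ converges uniformly on $I_-\times I_+\times I$, and there $\Lambda\ge\lambda:=\kappa\beta^3p_a^3/8$.

*Proof.* We have $\mathbf 1_{[y,y')}\le\chi_y-\chi_{y'}\le(M-1)\mathbf 1_{[0,\ell]}$. By (4) and the positivity of $L$, the function $D_s=B_{s,y}-B_{s,y'}$ satisfies $0\le D_s\le K\ell$. Integration by parts gives $\Gamma_s(y',x)-\Gamma_s(y,x)=\mathbb EZ_s(Q_s)$, where
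$$Z_s(q)=\int_{(0,q)}D_s\,d\theta_s-(\theta_s(q-)-u_s(q))D_s(q),\qquad|Z_s(q)|\le K\ell(1+q)^m.$$

Run two truthful reference chains with the same arrivals and the same $Y_s$, starting at $Q_2^0=q+A$ and $Q_2^1=q-1+A$. Then
$$\Lambda=\sum_{s\ge2}\beta^{s-1}\,\mathbb E\big[Z_s(Q_s^0)-Z_s(Q_s^1)\big].$$
Both chains are at most $\ell+s\bar A$. The series thus converges uniformly, and the terms with $s>\sqrt\ell$ contribute $o(1)$ as $\ell\to\infty$. The event that $Y_s>\ell/2$ for some $2\le s\le\sqrt\ell$ has probability at most $M\sqrt\ell\,\tau(\ell/2)$, so it also contributes $o(1)$.

Off this event, both chains stay above $\ell/2$ and win every round up to $\sqrt\ell$. Hence $Q_s^0=Q_s^1+1$. For large $\ell$ we also have $\ell/2>(s+1)\bar A+1$ in these rounds, so Lemma 9 removes the second term of $Z_s$. Therefore
$$Z_s(Q_s^0)-Z_s(Q_s^1)=\int_{Q_s^1}^{Q_s^0}D_s\,d\theta_s\ge\kappa\int_{Q_s^1}^{Q_s^0}D_s(z)\,dz\ge0.$$

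For $s=2$, this holds without excluding any event. By (3), for large $\ell$ and $z\ge\ell-3$,
$$D_2(z)\ge\tfrac12\beta^2\,(\phi*\phi*\mathbf 1_{[y,y')})(z+1).$$
With independent arrivals $A,A',A''$, the term $s=2$ is thus at least
$$\frac{\kappa\beta^3}2\int_{\ell-3/4}^{\ell-1/4}\mathbb P\big(q+A-A'-A''<z<q+1+A-A'-A''\big)\,dz.$$
The event in the integrand occurs whenever all three arrivals are within $1/24$ of $a$. So this term is at least $2\lambda$, and $\Lambda\ge2\lambda-o(1)$. ∎

### Step 4: Proof of Theorem 4

Fix $\ell>2\bar A+4$ for which Lemma 11 holds. Constants may now depend on $\ell$. Let $k$ be the subprobability density of $Q_0-1+A$ on the event $\{Q_0>\ell\}$, restricted to $I$. It is bounded, and $\int kg>0$.

For a small constant $\alpha>0$, put $h=\alpha/N$ and $k_N(q)=\min\{k(q),k(q+h)\}$. Then $k_N\to k$ in $L^1$.

If $Q_0>\ell$ and $Y_0\in I_\pm$, then agent 1 wins round 0 and recovers $Y_0$ from its payment. Consider two deviations, each truthful except in the stated case.

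- *Up.* If $Q_0>\ell$, $Y_0\in I_+$ and $Q_1=q\in I$, report $q+h$ in round 1 with probability $k_N(q)/k(q)$.
- *Down.* If $Q_0>\ell$, $Y_0\in I_-$ and $Q_1=q+h\in I$, report $q$ in round 1 with probability $k_N(q)/k(q+h)$.

Either changed report alters the outcome exactly when $q<Y_1<q+h$. Define
$$e(y,z,q)=\sum_{s\ge2}\beta^{s-1}\,\mathbb E_A\big[\mathcal E_s(y,z,0,q+A)-\mathcal E_s(y,z,1,q-1+A)\big].$$
By (9), winning rather than losing round 1 saves $u_1^N(q)-\theta_1^N(z)+e(y,z,q)/\nu_y(z)$.

Divide the gain of *Up* by $\mathbb P(Y_0\in I_+)$, divide the gain of *Down* by $\mathbb P(Y_0\in I_-)$, and call the sum $\Sigma_N$. Then $\Sigma_N\le K\epsilon_N$. Let $\langle\cdot\rangle$ average over $y\in I_-$ and $y'\in I_+$, under $G$ conditioned on these intervals. We have
$$\Sigma_N=\Big\langle\int k_N(q)\int_q^{q+h}(T_1+T_2+T_3)\,dz\,dq\Big\rangle,$$
where
$$\begin{aligned}
T_1&=(u_1^N(q)-u_1^N(q+h))\,\nu_y(z),\\
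T_2&=(u_1^N(q)-\theta_1^N(z))\,(\nu_{y'}(z)-\nu_y(z)),\\
T_3&=e(y',z,q)-e(y,z,q+h).
\end{aligned}$$

By Lemma 9, $|T_1|\le Kh$. Its contribution is at least $-K\alpha^2/N^2$.

Monotone functions that converge to a continuous limit do so locally uniformly. By Lemma 9, the first factor of $T_2$ therefore tends to zero uniformly on the range of integration. The second factor is $O(1/N)$ by Lemma 10. So $T_2$ contributes $o(N^{-2})$.

For $T_3$, fix $s_0\ge2$ and $\eta$ with $\beta e^\eta<1$. Both $k$ and $\phi$ are bounded, and each $z$ lies in $(q,q+h)$ for a set of $q$ of length $h$. Statement 3 of Lemma 10 then bounds the absolute contribution of the terms $s>s_0$ by
$$\frac{Kh}N\sum_{s>s_0}(1+s)^{m+1}(\beta e^\eta)^s.$$

For $s\le s_0$, Statement 2 gives $\mathcal E_s=O(1/N)$. Replacing $q+h$ by $q$ thus changes such a term by at most $O(1/N)\int|\phi(\cdot+h)-\phi|=o(1/N)$. After this replacement, the terms $\mathcal E_s^0$ cancel. What remains is
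$$\frac{g(z)}{NM}\sum_{s=2}^{s_0}\beta^{s-1}\,\Delta\big[\Gamma_s^N(y',\cdot)-\Gamma_s^N(y,\cdot)\big](q)+o(1/N).$$

The averages $h^{-1}\int_q^{q+h}g$ converge to $g$ in $L^1$. Let $N\to\infty$ and then $s_0\to\infty$. Lemma 11 gives
$$\liminf_{N\to\infty}N^2\,\Sigma_N\ge\frac{\alpha\lambda}M\int kg-K\alpha^2.$$
The right side is positive for small $\alpha$. This contradicts $\Sigma_N\le K\epsilon_N=o(N^{-2})$ and proves the theorem. ∎

## VII. Discussion and Concluding Remarks

Under our assumptions, the approximation guarantee of [1], averaged over the initial queue, improves to order $N^{-2}$ and no further. No change of bids within a fixed polynomial cap improves this order while preserving LQF. The obstruction comes from one piece of information that every winner has, namely the price it paid.

Our bounds concern apps present at time $0$, and we have not optimized the constants. The constant in Theorem 4 may be very small, because the deviation is used only at long queues. The theorem rules out exact LQF, but it does not say that equilibria are far from LQF. We do not know whether the cap can be removed.

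Theorem 3 also relies on each app observing only its own cell. It does not cover the implementation suggested in [1], in which base stations broadcast the empirical bid distribution, or systems with several cost functions.

## Appendix A: Proof of Lemma 2

We use induction on $t$. Let $\omega_i$ consist of agent $i$'s initial queue, arrivals, regenerations and private coins. Let $Y_{i,s}$ be the longest queue among its cellmates in round $s$.

By the induction hypothesis, in each round $s<t$ the agent wins exactly when its queue exceeds $Y_{i,s}$, and it then pays $\theta_s(Y_{i,s})$. Its round-$t$ queue $Q_i$ and bid $X_i$ are therefore fixed functions of the data $(\omega_i,Y_{i,0},\dots,Y_{i,t-1})$. Each $Y_{i,s}$ has a density given the preceding data. So the law of the data is absolutely continuous with respect to
$$\lambda_i=\mathrm{law}(\omega_i)\otimes\mathrm{Leb}^t.$$

Fix $M$ agents. Consider the event that they sit in $M$ distinct, unchanging cells in rounds $0,\dots,t-1$, that all their cellmates regenerate after each of these rounds, and that they meet in round $t$. This event has positive probability. Given it, their data are independent, with laws equivalent to the $\lambda_i$, because $f$ and $\psi$ are positive almost everywhere. Each $Q_i$ is atomless and has full support.

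Taking essential extrema with respect to $\lambda_i$, define for $x>0$
$$a_i(x)=\operatorname{ess\,sup}\{X_i:Q_i<x\},\qquad a_i'(x)=\operatorname{ess\,inf}\{X_i:Q_i>x\}.$$
Let $i\ne j$ be among the $M$ agents. The other $M-2$ queues are below $x$ with positive probability, so LQF and independence force $a_j(x)\le a_i'(x)$. Full support gives $a_i'(x)\le a_i(x')$ for $x<x'$.

These inequalities hold for all pairs $i\ne j$. Hence all the nondecreasing functions $a_i,a_i'$ agree with $\theta_t:=a_1$ off a countable set. For rationals $x<Q_i<x'$ we have $a_i'(x)\le X_i\le a_i(x')$, $\lambda_i$-almost everywhere. Thus $X_i=\theta_t(Q_i)$, $\lambda_i$-almost everywhere.

The function $\theta_t$ inherits the cap. If it were constant on an interval, all $M$ bids would tie with positive probability, and a shorter queue could win. So $\theta_t$ is strictly increasing.

For the last statement, let $Y_{i,s}$ be the largest report among agent $i$'s cellmates, where agents $2,\dots,n$ report their queues. The density condition keeps the data of each $i\ne1$ absolutely continuous with respect to $\lambda_i$. By induction on $t$, the identity $X_i=\theta_t(Q_i)$ continues to hold almost surely. ∎

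## Appendix B: A Concentration Lemma for Section V

The following proof adapts the self-bounding method of [17] to random partitions.

**Lemma 12.** Let the agents carry independent random variables. Partition them uniformly, and independently of these variables, into cells of size $M$. Suppose each cell contributes a number in $[0,M]$ determined by its members and their variables, and let $X$ be the total. Then
$$\mathbb E\big|\sqrt X-\sqrt{\mathbb EX}\big|^8\le K,$$
where $K$ depends only on $M$.

*Proof.* Generate the partition from a uniform permutation of the $n$ agents. A *move* either swaps two agents or resamples one agent's variable. Let $\sum'$ sum over moves, with weight $1/n$ for each swap and weight $1$ for each resampling. Write $X'$ for the total after a move.

The random transposition walk has spectral gap $2/n$ [16]. That is, a function $h$ of a uniform permutation satisfies $\operatorname{Var}h\le\frac1{2n}\sum_{i<j}\mathbb E(h-h^{ij})^2$, where $h^{ij}$ is its value after swapping $i$ and $j$. Combine this with the Efron–Stein inequality [17, Theorem 3.1] and the exchangeability of $(X,X')$. For any function $H$, we obtain
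$$\operatorname{Var}H(X)\le\mathbb E\sum\nolimits'(H(X)-H(X'))^2\,\mathbf 1\{X>X'\}. \tag{10}$$

Let $h_i$ be the contribution of agent $i$'s cell, so that $\sum_ih_i=MX$. Swapping $i$ and $j$ lowers $X$ by at most $h_i+h_j$. Resampling $i$ lowers it by at most $h_i$. Hence $\sum'((X-X')^+)^2\le3M^2X$, and so
$$\sum\nolimits'\big((\sqrt X-\sqrt{X'})^+\big)^2\le3M^2.$$

Let $Z=\sqrt X-\mathbb E\sqrt X$. A move changes $\sqrt X$ by at most $\sqrt{2M}$. Applying (10) to $Z^k$ therefore gives
$$\mathbb EZ^{2k}\le(\mathbb EZ^k)^2+K\,\mathbb E(1+|Z|)^{2k-2},\qquad k=1,2,4.$$
The cases $k=1,2$ bound $\mathbb EZ^2$ and $\mathbb EZ^4$. The case $k=4$ then bounds $\mathbb EZ^8$, since $\mathbb EZ^6\le(\mathbb EZ^8)^{3/4}$. Finally, $0\le\sqrt{\mathbb EX}-\mathbb E\sqrt X\le\|Z\|_2$. ∎
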